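# A Conditional Lower Bound and a Nearly Matching Large-Sample Algorithm for Training Geometric Level Set Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric level set classifier of Varshney and Willsky minimizes a margin-based loss of a signed distance function plus $\lambda$ times the surface area of the decision boundary. The time needed to minimize this energy to within $\varepsilon$ per training example is studied in every fixed dimension $D\ge2$. For convex losses that are smooth and decreasing at zero, including the logistic, hinge and exponential losses, the problem is NP-hard. Under the exponential time hypothesis, it requires time $\exp(\varepsilon^{-(D-1)/2})$, up to logarithmic factors in the exponent. An algorithm with this running time, again up to such factors, is given for training sets of size at least a constant times $\lambda/\varepsilon^2$. The lower bound already holds for such training sets. In contrast, the nonconvex ramp loss admits a polynomial-time algorithm for every $\lambda$.

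**Keywords:** level set methods, signed distance functions, computational complexity, exponential time hypothesis, approximation schemes

## 1. Introduction

Varshney and Willsky (2010) brought variational level set methods to supervised classification. Their classifier is the sign of a signed distance function, so the margin of an example is a true distance in the input space. Their statistical analysis concerns a global minimizer of the training objective, whereas their training procedure is a local descent. This paper asks how quickly any procedure can come close to the global minimum.

The $\varepsilon$-entropy bound of Varshney and Willsky is of order $\varepsilon^{-D}$, which corresponds to an exhaustive search of size $\exp(O(\varepsilon^{-D}))$. We show that the exponent $D$ can be lowered to $(D-1)/2$ when the number of examples $n$ is at least a constant times $\lambda/\varepsilon^2$. For a fixed weight, such as their default $\lambda=0.5$, this covers all accuracies down to order $n^{-1/2}$. We also show that under the exponential time hypothesis (ETH), the exponent cannot be lowered further for the logistic, hinge or exponential loss. To our knowledge, neither NP-hardness nor an improvement on exhaustive search was known for this objective.

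The hardness is unexpected because the neighboring problems are convex. Minimizing a convex loss over all functions with a given Lipschitz constant is a convex program, as in von Luxburg and Bousquet (2004). Two-region segmentation with fixed region costs and a surface area penalty has an exact convex relaxation (Chan et al., 2006), as does binary adversarial training (Bungert et al., 2023). An adaptation of those relaxations shows that level set training with the ramp loss takes polynomial time in fixed dimension. The roles of the losses are thus the reverse of their roles for linear classifiers in unbounded dimension, where convex losses are tractable and the ramp loss is NP-hard (Maibing and Igel, 2015).

Input space margins have since been used to train deep networks (Elsayed et al., 2018) and to study robustness (von Berg et al., 2026). Hardness results are known for other objectives, such as Mumford–Shah-type functionals (Alexeev and Ward, 2010) and linear classification in growing dimension (Munteanu et al., 2026). In our problem, the dimension is fixed and the loss is convex. The difficulty comes entirely from the requirement that the decision function be a signed distance function.

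The closest work in technique is on geometric approximation schemes. Marx (2007) derived nearly tight lower bounds for planar schemes from short probabilistically checkable proofs. Marx and Sidiropoulos (2014) and de Berg et al. (2020) obtained lower bounds by wiring formulas through higher-dimensional grids. We follow their outline. The new step is a way to express wires and clauses by labeled examples. It uses the description of signed distance values by empty balls, which is familiar in surface reconstruction (Sellán et al., 2023).

Our algorithm combines the shifted dissection of Arora (1998) with the method of Dudley (1974) and Bronshtein (1976) for approximating convex sets and functions. The small subsets that it enumerates are relatives of the $\varepsilon$-kernels of Agarwal et al. (2004).

Section 2 states the training problem. Section 3 proves the lower bound, and Section 4 gives the algorithm. Section 5 treats the ramp loss, and Section 6 concludes.

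## 2. Geometric Level Set Training

Let $\Omega=[0,1]^D$. For a closed set $Z\subseteq\Omega$, write $d(x,Z)=\min\{\operatorname{dist}(x,Z),\operatorname{diam}\Omega\}$, with $\operatorname{dist}(x,\emptyset)=\infty$. Let $\mathcal S$ be the set of functions

$$\varphi(x)=d(x,Z_-)-d(x,Z_+),\qquad Z_\pm\text{ closed},\quad Z_-\cup Z_+=\Omega .$$

We call $\varphi$ a *signed distance function* if each of $Z_\pm$ is the closure of the complement of the other in $\Omega$. Its contour is then $Z_-\cap Z_+$, and $\operatorname{Area}(\varphi)$ is the $(D-1)$-dimensional Hausdorff measure of the contour. The two classifiers with empty contour correspond to constant functions.

Every $\varphi\in\mathcal S$ is 1-Lipschitz, because a segment from $Z_+$ to $Z_-$ contains a point of both. For the same reason, a nonconstant $\varphi\in\mathcal S$ satisfies

$$|\varphi(x)|=\operatorname{dist}(x,\{\varphi=0\}). \tag{1}$$

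Given examples $(x_i,y_i)\in\Omega\times\{-1,+1\}$ with rational coordinates, the energy of Varshney and Willsky (2010, Eq. 7) is

$$\mathrm E(\varphi)=\operatorname{Loss}(\varphi)+\lambda\operatorname{Area}(\varphi),\qquad \operatorname{Loss}(\varphi)=\sum_{i=1}^n \mathrm L(y_i\varphi(x_i)).$$

Let $\mathrm E^*$ be its infimum over signed distance functions. The *training problem* is to estimate $\mathrm E^*$ to within $\varepsilon n$, for a given $\varepsilon\in(0,1/2)$.

Throughout, $D\ge2$ and $\mathrm L$ are fixed, and constants may depend on them. We assume that $\mathrm L$ is Lipschitz on $[-\sqrt D,\sqrt D]$ and can be evaluated there to accuracy $h$ in time polynomial in $1/h$. We write $I$ for the length of the input.

For $h=2^{-\nu}$ with $\nu\ge1$, divide $\Omega$ into cubical *cells* of side $h$, and let $G$ be the set of their centers. A labeling $f:G\to\{-1,+1\}$ defines a signed distance function $\Phi_f$, for which $Z_\pm$ is the union of the closed cells labeled $\pm1$. Its contour lies in the grid hyperplanes, so $\operatorname{Area}(\Phi_f)\le D/h$.

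**Theorem 1** *For every $\varphi\in\mathcal S$, there is a labeling with $\|\Phi_f-\varphi\|_\infty\le4\sqrt D\,h$. Consequently, there is a constant $C_0$ such that $n\ge C_0\lambda/\varepsilon^2$ implies*

$$\inf_{\mathcal S}\operatorname{Loss}\le \mathrm E^*\le\inf_{\mathcal S}\operatorname{Loss}+\varepsilon n .$$

**Proof** Group the cells into blocks of side $2h$. If a block meets only one of $Z_\pm$, give all its cells that label. Otherwise use both labels in the block. For each sign $\sigma$, the union of the cells labeled $\sigma$ is within Hausdorff distance $2\sqrt D\,h$ of $Z_\sigma$, or both sets are empty. This proves the first claim.

It follows that $\mathrm E(\Phi_f)\le\operatorname{Loss}(\varphi)+O(hn)+\lambda D/h$. Take $h$ to be a sufficiently small multiple of $\varepsilon$, and then take $C_0$ large. ■

## 3. Lower Bound Analysis

We call a loss *regular convex* if it is convex and there are constants $a,\beta>0$ with

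$$\mathrm L(z)\le \mathrm L(0)-az+\beta z^2\quad\text{for all $z$ near zero}. \tag{2}$$

The logistic, hinge and exponential losses are regular convex. Convexity and (2) force $\mathrm L'(0)=-a$, and hence

$$\mathrm L(z)\ge \mathrm L(0)-az\quad\text{for all }z. \tag{3}$$

The reduction has three steps. We draw a Boolean formula in a lattice, turn the drawing into pairs of points, and turn each pair into two oppositely labeled examples.

### 3.1 Formulas in a Lattice

All formulas are conjunctions of clauses with three literals, with repetition allowed. The *gap problem* with constants $\gamma>0$ and $\Delta\ge3$ concerns formulas with $N$ clauses in which each variable occurs at most $\Delta$ times. The task is to distinguish satisfiable formulas from those for which every assignment violates at least $\gamma N$ clauses.

ETH implies that satisfiability of formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo et al., 2001). We use the stronger hypothesis Gap-ETH in the following form: for some $\gamma$ and $\Delta$, the gap problem cannot be solved in time $2^{o(N)}$ (Dinur, 2016; Manurangsi and Raghavendra, 2017). We also use three published results.

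1. For some constants $\gamma,\Delta,c_0$, satisfiability with $m$ clauses reduces in polynomial time to the gap problem with $N=O(m\log^{c_0}m)$. This is due to Dinur (2007), building on Ben-Sasson and Sudan (2008), with occurrences bounded as in Papadimitriou and Yannakakis (1991).

2. Every permutation of the mesh $\{1,\dots,k\}^{D-1}$ can be carried out in $O(k)$ rounds of disjoint swaps of adjacent points (Alon et al., 1994). The construction uses sorting and bipartite matching and takes polynomial time.

3. There is a fixed *crossover formula* whose variable–clause incidence graph is planar, with variables $v,w,v',w'$ in this cyclic order on the outer face. Values of these four variables extend to a satisfying assignment exactly when $v=v'$ and $w=w'$ (Lichtenstein, 1982).

Call the last coordinate direction $e_D$ vertical. A *drawing* of a formula gives each variable a *wire*, which is a connected subset of the lattice graph $\mathbb Z^D$ with at least two points. Different wires are disjoint and nonadjacent. Each clause is given a *site* $o\in\mathbb Z^D$ and a direction $e\in\{e_1,\dots,e_{D-1}\}$, subject to three conditions:

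- For $j=1,2,3$, the points $o+5je$ and $o+(5j+1)e$ lie on the wire of the $j$th literal.
- No wire point within distance 30 of $o$ is higher than $o$.
- Different sites are at least 60 apart.

**Theorem 2** *Let $F$ have $N$ clauses and at most $\Delta$ occurrences of each variable. In polynomial time, one can construct a formula $F^*$ with a bounded number of occurrences of each variable, and a drawing of $F^*$ in a cube of side $O(N^{1/(D-1)})$. If $F$ is satisfiable, then so is $F^*$. An assignment violating $q$ clauses of $F^*$ yields one violating at most $2q$ clauses of $F$.*

**Proof** Let $k$ be the least multiple of $\Delta$ with $k^{D-1}\ge3\Delta N$. Divide the mesh into runs of $\Delta$ consecutive points along the first axis. There are at least $3N$ runs. Give each variable its own starting run and each clause its own finishing run.

Choose a permutation that takes, for every occurrence, a separate point of the variable's run to the corresponding one of the first three points of the clause's run. Carry it out by result 2, plotting time vertically. Each mesh point traces a strand. A swap is a crossing of two strands in a vertical rectangle above a mesh edge, and these rectangles can be taken disjoint.

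Replace each crossing by a crossover formula drawn in its rectangle, and make each remaining piece of a strand a variable. Join the bottom pieces of each run into one variable. Above each finishing run, write its clause in terms of the top pieces of its three strands. This defines $F^*$, which has bounded occurrences.

The picture is assembled from finitely many planar patterns. After refining the lattice by a constant factor, each pattern can be drawn with separated lattice paths, with the three paths to each clause arriving from below. This gives the drawing.

A satisfying assignment of $F$ extends along the strands. Conversely, given an assignment of $F^*$, read the variables of $F$ at the bottom. A clause of $F$ is satisfied if its top copy and all crossovers on its three strands are satisfied. Each crossover lies on two strands, which gives the bound $2q$. ■

### 3.2 Wires and Selectors

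Scale the drawing by 602. We construct a finite set of *nodes* $x$, each with a *base value* $b(x)$. Certain pairs of nodes are *links*. Every link can be ordered as $(p,q)$ so that

$$b(p)-b(q)=\|p-q\|. \tag{4}$$

Each wire point $x\in602\,\mathbb Z^D$ is a node. Its sign is $\sigma(x)=(-1)^{(x_1+\dots+x_D)/602}$, and its base value is $301\sigma(x)$. Adjacent points of a wire are linked.

For each clause we build a *selector*. The two wire points assigned to the $j$th literal have opposite signs. Let $B_j$ be the one with sign $\sigma_j$, where $\sigma_j=+1$ for a negated literal and $\sigma_j=-1$ otherwise. Put $(t_1,t_2,t_3)=(-40,0,40)$ and $u=(3e-4e_D)/5$. Add the nodes

$$
\begin{aligned}
A_j&=B_j+500e_D, & b(A_j)&=400\sigma_j-t_j,\\
P_j&=A_j+300u, & b(P_j)&=100\sigma_j-t_j,
\end{aligned}
$$

and link $A_j$ to $P_j$. We call $P_j$ a *probe*. The ray from $A_j$ through the probe satisfies

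$$\|A_j+ru-B_j\|^2=300^2+(r-400)^2. \tag{5}$$

On the line through $A_1,A_2,A_3$, mark the interval with center $A_j$, half-length $|b(A_j)|$ and sign $\sigma_j$. Each of the two gaps between these intervals has length $g\ge4\cdot602-880=1528$. Divide each gap into equal *filler* intervals with half-lengths in $[45,55]$, choosing their number so that signs can alternate along the whole line. Both parities are available because $g/90-g/110>2$.

The center of each filler is a node, whose base value is its signed half-length. Link the centers of consecutive intervals. These links satisfy (4), and the selector is now connected. It is not linked to any wire.

In this subsection, $\mathcal S$ is defined on a cube containing every point within distance 500 of a node. For $\varphi\in\mathcal S$, the *level* of a node is $t(x)=\varphi(x)-b(x)$. The *deficit* of a link is

$$\|p-q\|-\varphi(p)+\varphi(q)=t(q)-t(p),$$

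which is nonnegative by the Lipschitz property. Let $\delta(\varphi)$ be the sum of all deficits.

When $\delta(\varphi)=0$, each wire and each selector has a single level. The level of a wire represents a truth value. A false literal in position $j$ prevents the selector from taking levels near $t_j$, and three false literals leave it no level at all.

**Theorem 3** *If $F^*$ is satisfiable, then some $\varphi\in\mathcal S$ has $\delta(\varphi)=0$ and $|\varphi|\le480$ at all nodes. Conversely, every $\varphi\in\mathcal S$ yields an assignment violating $O(\delta(\varphi))$ clauses of $F^*$.*

**Proof** Take a satisfying assignment. Give true wires level $+1$ and false wires level $-1$. In each clause choose a true literal, say the $j$th, and give the selector level $t_j$. Around each node $x$, place an open ball of radius $|b(x)+t(x)|$. Give it the sign of $b(x)+t(x)$, which is also the sign of $b(x)$.

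The radii are as follows.

- Wire balls have radius 300 or 302. The radius at $B_i$ is 300 if the $i$th literal is true.
- Filler balls have radius between 5 and 95.
- The radius $r_i$ at $A_i$ satisfies $r_j=400$, and $|r_i-400|\in\{40,80\}$ for $i\ne j$.
- The ball at $P_i$ has radius $r_i-300$. It lies inside the ball at $A_i$, and their boundaries touch at $A_i+r_iu$.

Wire balls are pairwise disjoint, since linked ones are tangent and all other centers are at least $602\sqrt2$ apart. The balls along a selector line are pairwise disjoint, with consecutive ones tangent. Different selectors are far apart.

A wire ball can meet a selector only if its center is within 30 lattice steps of the site. Such a center is at least 500 below the selector line, so the ball misses the filler balls. Every such center other than $B_i$ is at distance at least $\sqrt{500^2+602^2}>480+302$ from $A_i$. Thus, apart from probes, the only overlaps are between the balls at $A_i$ and $B_i$, which have the same sign.

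The unions $U_+$ and $U_-$ of the positive and negative balls are therefore disjoint. Define $\varphi\in\mathcal S$ by letting $Z_-$ be the complement of $U_+$ and $Z_+$ the complement of $U_-$. Then $\varphi(x)=b(x)+t(x)$ at a node, provided that its ball has a boundary point outside $U_+\cup U_-$.

For a node other than a probe, use a point of tangency with a linked ball of the opposite sign. This point is in the closures of both $U_+$ and $U_-$, so it is in neither set. For $P_i$, use $A_i+r_iu$. Only the ball at $B_i$ could contain this point. By (5), its distance from $B_i$ is 300 if $i=j$, and at least $\sqrt{300^2+40^2}>302$ otherwise. In both cases it is outside that open ball. All nodes therefore have the prescribed levels, which proves the first claim.

For the converse, let $\eta=10^{-4}$. Call a wire or selector *broken* if the deficits of its links sum to more than $\eta$. At most $\delta(\varphi)/\eta$ are broken. On an unbroken one, any two levels differ by at most $\eta$. Declare a variable true if the level at a fixed node of its wire is nonnegative. Since occurrences are bounded, it suffices to show that a clause is satisfied whenever its selector and wires are unbroken.

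Suppose that such a clause is violated. Then $\sigma_jt(B_j)\ge-\eta$, so

$$|\varphi(B_j)|\ge301-\eta,\qquad j=1,2,3. \tag{6}$$

An unbroken selector forces $\varphi$ to be nonconstant, so (1) applies.

We first bound the selector's levels. Let $p$ be a filler node with positive base value, and suppose that $\varphi(p)=-w<-1$. Take a zero $z$ of $\varphi$ with $\|z-p\|=w$. The two neighbors of $p$ lie in opposite directions, so one of them, $q$, satisfies $\langle z-p,q-p\rangle\ge0$. With $\ell=\|p-q\|\ge90$, we obtain

$$\|z-q\|\le\sqrt{w^2+\ell^2}<w+\ell-\eta\le|\varphi(q)|.$$

This contradicts (1). Hence $\varphi(p)\ge-1$ and $t(p)\ge-56$. Symmetrically, a filler with negative base value has level at most 56. Fillers of both signs exist, so all levels on the selector lie in $[-57,57]$.

It follows that $|t(A_j)-t_j|\le21$ for some $j$. Put $r=\sigma_j\varphi(A_j)\in[379,421]$, $z^*=A_j+ru$ and $\alpha=300/r$. Let $z$ now be a zero nearest to $P_j$. By (1) and the deficit bound for the probe link,

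$$\|z-A_j\|\ge r,\qquad \|z-P_j\|\le r-300+\eta .$$

Since $P_j=(1-\alpha)A_j+\alpha z^*$,

$$
\begin{aligned}
\|z-P_j\|^2&=(1-\alpha)\|z-A_j\|^2+\alpha\|z-z^*\|^2-\alpha(1-\alpha)r^2\\
&\ge(r-300)^2+\alpha\|z-z^*\|^2 .
\end{aligned}
$$

Therefore $\|z-z^*\|^2\le\frac{421}{300}(242\eta+\eta^2)<0.04$. By (5),

$$|\varphi(B_j)|\le\|z-B_j\|<0.2+\sqrt{300^2+21^2}<300.94,$$

which contradicts (6). ■

### 3.3 Running Time

A drawing of side $O(k)$ carries about $k^{D-1}$ original clauses and has $O(k^D)$ links. After it is shrunk into $\Omega$, each violated clause costs about $1/k$. The gap per example is thus of order $k^{-2}$, which explains the exponent in the next theorem.

**Theorem 4** *Fix $D\ge2$, $\lambda\ge0$, a regular convex loss and a constant $C$. The following hold for the training problem, even when it is restricted to inputs with $n\ge C\lambda/\varepsilon^2$.*

*(a) The problem is NP-hard, with $1/\varepsilon$ bounded by a polynomial in $I$.*

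*(b) Under ETH, there is a constant $c$ such that no algorithm solves it in time*

$$I^{O(1)}\exp\!\big(\varepsilon^{-(D-1)/2}/\log^c(1/\varepsilon)\big).$$

*(c) Under Gap-ETH, no algorithm solves it in time $I^{O(1)}\exp\big(o(\varepsilon^{-(D-1)/2})\big)$.*

**Proof** Apply the constructions above to an instance $F$ of the gap problem. We have $k=\Theta(N^{1/(D-1)})$, and the number of links is $M=O(k^D)=O(kN)$. If $F$ is unsatisfiable, Theorems 2 and 3 give

$$\delta(\varphi)\ge c_1N\quad\text{for all }\varphi\in\mathcal S,$$

with a constant $c_1>0$.

Scale by $s=c_2/k$ and translate into $\Omega$, where $c_2$ is a small rational constant. The class $\mathcal S$ is preserved when arguments and values are scaled together. We continue to measure link lengths and deficits before scaling.

For each link $(p,q)$, put $J$ positive examples at the image of $p$ and $J$ negative examples at the image of $q$. Thus $n=2JM$. Write

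$$T_0=J\sum_{(p,q)}\big(2\mathrm L(0)-as\|p-q\|\big).$$

If $F$ is unsatisfiable, (3) gives

$$\inf_{\mathcal S}\operatorname{Loss}\ge T_0+Jasc_1N.$$

If $F$ is satisfiable, (2) and Theorem 3 give

$$\inf_{\mathcal S}\operatorname{Loss}\le T_0+2JM\beta(480s)^2.$$

Since $sM=O(c_2N)$, we can fix $c_2$ so that the last term is at most $Jasc_1N/2$. Let $T=T_0+Jasc_1N/2$. The gap per example between the two cases is at least $asc_1N/(4M)$. This is at least $4\varepsilon$ for $\varepsilon=c_3/k^2$, with a suitable rational constant $c_3>0$.

Choose $J$, polynomial in $k$, so that $n\ge\max\{C,C_0\}\lambda/\varepsilon^2$. By Theorem 1,

$$\mathrm E^*\le T+\varepsilon n\ \text{ if $F$ is satisfiable},\qquad \mathrm E^*\ge T+4\varepsilon n\ \text{ otherwise}.$$

The number $T$ can be computed to within $\varepsilon n/4$ in polynomial time, since (2) and (3) allow $a$ to be approximated by difference quotients. A solution of the training problem therefore solves the gap problem.

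The reduction takes polynomial time, and $\varepsilon^{-(D-1)/2}=\Theta(N)$. This proves (c). Together with result 1 of Section 3.1, it proves (a). It also proves (b) with $c=c_0+1$, because $N/\log^{c_0+1}N=o(m)$. ■

In the unsatisfiable case, the bound holds for the loss term alone. The theorem therefore also applies to algorithms that return a signed distance function with energy at most $\mathrm E^*+\varepsilon n$, provided that its margins can be evaluated within the stated time. In particular, unless P = NP, no initialization or variant of contour evolution always finds such a function in time polynomial in $I$ and $1/\varepsilon$.

## 4. Global Minimization

We now give an algorithm with the exponent of Theorem 4. It does not require the loss to be convex. The main observation is that, seen from outside a cube, the distance to a set inside the cube is nearly determined by few points of that set.

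### 4.1 Summaries of Distance Functions

**Theorem 5** *Let $Q$ be an axis-parallel cube of side $R\le1$, let $Z\subset Q$ be finite, and let $\theta,h\in(0,1)$. There is a subset $S\subseteq Z$ of size $O(\theta^{-(D-1)/2}\log(2/h))$ such that*

$$\operatorname{dist}(x,S)\le\operatorname{dist}(x,Z)+\theta(1+R/\rho)$$

*whenever the $\ell_\infty$ distance $\rho$ from $x$ to $Q$ lies in $[h/2,1]$.*

**Proof** We may assume that $Z$ is nonempty. For each $r\in\{h/2,h,2h,\dots\}$ with $r\le1$, let $Q_r$ be the concentric cube of side $\ell=R+2r\le3$. Fix a facet $H$ of $Q_r$, and let $\Pi$ be the orthogonal projection onto its hyperplane.

For $y\in H$, choose a nearest point $z(y)\in Z$, and put $m(y)=(y+\Pi z(y))/2\in H$. For $y,y'\in H$, with $z=z(y)$ and $z'=z(y')$,

$$
\begin{aligned}
&\big(\|y-z'\|^2-\|y-z\|^2\big)+\big(\|y'-z\|^2-\|y'-z'\|^2\big)\\
&\qquad=2\langle y-y',\Pi z-\Pi z'\rangle\le2\|m(y)-m(y')\|^2 .
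\end{aligned}
$$

Both terms on the left are nonnegative.

Cover $H$ by $O(\theta^{-(D-1)/2})$ sets of diameter at most $\sqrt{\theta\ell/2}$. For each set that contains some $m(y')$, select one such $y'$ and put $z(y')$ into $S$. Do this for all facets and all $r$. The set $S$ has the stated size, and

$$\operatorname{dist}(y,S)^2\le\operatorname{dist}(y,Z)^2+\theta(R+2r),\qquad y\in\partial Q_r .$$

Given $x$, choose $r$ with $r\le\rho<2r$, and let $z\in Z$ be nearest to $x$. The segment from $x$ to $z$ meets $\partial Q_r$ at a point $y$ with $\|y-z\|\ge r$. Hence

$$\operatorname{dist}(x,S)\le\|x-y\|+\sqrt{\|y-z\|^2+\theta(R+2r)}\le\|x-z\|+\frac{\theta(R+2r)}{2r}.$$

The claim follows from $2r>\rho$. ■

### 4.2 Recursive Search

**Theorem 6** *There is a constant $C_1$ and a deterministic algorithm that, whenever $n\ge C_1\lambda/\varepsilon^2$, solves the training problem and returns a signed distance function with energy at most $\mathrm E^*+\varepsilon n$. Its running time is*

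$$I^{O(1)}+\exp\!\Big(O\big(\varepsilon^{-(D-1)/2}\log^{D+2}(1/\varepsilon)\big)\Big).$$

**Proof** Let $h=2^{-\nu}$ be a small multiple of $\varepsilon$. Move each example to the center $\hat x_i$ of a cell containing it, and retain only the number of examples of each label at each center. For a labeling $f$, put

$$\varphi_f(x)=f(x)\,d\big(x,f^{-1}(-f(x))\big),\qquad \Psi(f)=\sum_i\mathrm L(y_i\varphi_f(\hat x_i)).$$

Since $|\varphi_f(\hat x_i)-\Phi_f(x_i)|=O(h)$, we have $\Psi(f)=\operatorname{Loss}(\Phi_f)+O(hn)$. We minimize $\Psi$ to within $O(hn)$.

For a shift $\xi\in\{0,h,\dots,1-h\}^D$, subdivide $[0,2]^D-\xi$ dyadically down to side $h$, discarding cubes that contain no point of $G$. For $x\in G$ and $R\in\{h,2h,\dots,1\}$, let $\rho_R(x)$ be the distance from $x$ to the boundary of its cube of side $R$. Put $\theta=h/\nu^2$ and

$$\tau(x)=\theta\Big(1+\sum_R\frac{R}{\rho_R(x)}\Big).$$

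Under a uniform shift, $x$ is equally likely to be any cell center of its cube. Summing over the $2D$ facets, the mean of $R/\rho_R(x)$ is at most

$$2D\sum_{j=0}^{R/h-1}\frac1{j+1/2}=O(\nu).$$

By trying all shifts, we therefore find one with

$$\sum_i\tau(\hat x_i)=O(\theta\nu^2n)=O(hn). \tag{7}$$

Let $K=O(h^{-(D-1)/2}\nu^D)$ be the size bound of Theorem 5. A *summary* of a nonroot cube $Q$ is a pair $(S_-,S_+)$ of subsets of $G\cap Q$, each of size at most $K$. A label $\sigma$ at $z\in G\cap Q$ *agrees* with the summary if

$$z\notin S_{-\sigma},\qquad \operatorname{dist}(x,S_\sigma)\le\|x-z\|+\tau(x)\quad\text{for all }x\in G\setminus Q. \tag{8}$$

A labeling agrees with the summary if all its labels in $Q$ do. If $Q$ has side $R$ and $x\notin Q$, then the $\ell_\infty$ distance from $x$ to $Q$ is at least $\rho_R(x)\ge h/2$. Theorem 5, applied to both label classes in $Q$, thus shows that every labeling agrees with some summary of $Q$.

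Suppose that every nonroot cube has been given a summary with which $f$ agrees. For $x\in G$, the siblings of the nonroot cubes containing $x$ partition $G\setminus\{x\}$. Let $W_\sigma(x)$ be the union of their sets $S_\sigma$, and define

$$\tilde\varphi(x)=f(x)\,d\big(x,W_{-f(x)}(x)\big).$$

The first condition in (8) gives $W_\sigma(x)\subseteq f^{-1}(\sigma)$. The second then gives $|\tilde\varphi(x)-\varphi_f(x)|\le\tau(x)$. By (7), the sum $\tilde\Psi=\sum_i\mathrm L(y_i\tilde\varphi(\hat x_i))$ is within $O(hn)$ of $\Psi(f)$, for every such choice of labeling and summaries.

It remains to minimize $\tilde\Psi$ over these choices. At a cube, enumerate the summaries of all its children, solve the children separately, add their values, and retain the best choice. At a leaf $x$, try both labels. Test each against the summaries of the cubes containing $x$, and compute the loss of the examples at $x$. The value is $+\infty$ if neither label agrees.

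This recursion is exact, because both (8) and the loss at a leaf involve only that leaf's label and the summaries already chosen above it. The comparisons in (8) involve two square roots of rationals and can be made exactly. Rounding the values of $\mathrm L$ adds an error of $O(hn)$.

The recursion has depth $\nu+1$, and each call makes at most $2^D(|G|+1)^{2^{D+1}K}$ further calls. Its running time is $\exp(O(K\nu^2))$, as claimed. By the first part of Theorem 1, the resulting labeling satisfies

$$\mathrm E(\Phi_f)\le\inf_{\mathcal S}\operatorname{Loss}+O(hn)+\lambda D/h .$$

For $h/\varepsilon$ small and $C_1$ large, this is at most $\mathrm E^*+\varepsilon n/2$. Evaluating $\mathrm E(\Phi_f)$ to within $\varepsilon n/2$ gives the estimate of $\mathrm E^*$. ■

## 5. Losses That Are Constant on Negative Margins

The reduction in Section 3 depends on the probes. Each probe carries a misclassified example, whose loss decreases as the decision boundary approaches it. The ramp loss $\mathrm L(z)=\min\{1,\max\{0,1-z\}\}$ gives no such reward. For losses of this kind, the thresholding argument of Chan et al. (2006) and Bungert et al. (2023) can be adapted to the whole energy.

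**Theorem 7** *Let $\mathrm L$ be nonincreasing and constant on $(-\infty,0]$. For all $n$ and $\lambda$, the training problem can be solved in time polynomial in $I$, $\lambda$ and $1/\varepsilon$.*

**Proof** Extend $\mathrm L$ as a constant beyond $\sqrt D$. Let $r_j=jh$ and $m=\lceil\sqrt D/h\rceil$, and put $w_j=\mathrm L(r_{j-1})-\mathrm L(r_j)\ge0$. Uniformly in $z$,

$$\mathrm L(z)=\mathrm L(r_m)+\sum_{j=1}^m w_j\mathbf 1\{z<r_j\}+O(h). \tag{9}$$

Take the standard triangulation of a cubical grid of spacing $g=\Theta(h^3/(1+\lambda))$, with $\sqrt D\,g\le h$. Over continuous functions $u:\Omega\to[-1,1]$ that are affine on its simplices, minimize

$$\mathrm V(u)=n\mathrm L(r_m)+\sum_{i,j}w_j\max_{\|v-x_i\|\le r_j}\frac{1-y_iu(v)}2+\frac\lambda2\int_\Omega\|\nabla u\|,$$

where $v$ ranges over grid vertices. This is a convex program of polynomial size over a box, and it can be solved to within $hn$ in polynomial time. We show that $\min\mathrm V=\mathrm E^*+O(hn)$.

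Let $\varphi$ be a signed distance function with finite area. Extend $\operatorname{sign}\varphi$ by reflection in the faces of $\Omega$, and convolve with a smooth radial probability kernel of radius $h$. The result has total variation at most $2\operatorname{Area}(\varphi)$ on $\Omega$, and its second derivatives are $O(h^{-2})$. Its piecewise affine interpolant $u$ has total variation larger by at most $O(g/h^2)$. The $(i,j)$ term of $\mathrm V(u)$ vanishes if $y_i\varphi(x_i)\ge r_j+2h$. By (9), $\mathrm V(u)\le\mathrm E(\varphi)+O(hn)$.

Conversely, given $u$, draw $t$ uniformly from $(-1,1)$. Almost surely, the sets $Z_+=\{u\ge t\}$ and $Z_-=\{u\le t\}$ define a signed distance function $\varphi_t$. By the coarea formula, its expected area is $\frac12\int\|\nabla u\|$.

The $(i,j)$ maximum in $\mathrm V(u)$ is the probability that some vertex within distance $r_j$ of $x_i$ is on the wrong side of the threshold for the label $y_i$. If no such vertex is, then $y_i\varphi_t(x_i)\ge r_j-h$. By (9), the expected energy of $\varphi_t$ is at most $\mathrm V(u)+O(hn)$. Taking $h$ to be a small multiple of $\varepsilon$ completes the proof. ■

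The random threshold in the proof also supplies a classifier whose expected energy is at most $\mathrm E^*+\varepsilon n$.

## 6. Conclusion

We have studied the cost of global minimization for geometric level set classification in fixed dimension $D\ge2$. For regular convex losses and training sets with $n\ge C_1\lambda/\varepsilon^2$, the best possible dependence on the accuracy is $\exp(\varepsilon^{-(D-1)/2+o(1)})$, assuming ETH. The obstruction is the requirement that a margin equal the distance to an actual boundary point. It disappears if the loss ignores the size of negative margins.

The lower bound is a worst-case statement, and it is compatible with the good benchmark performance reported for contour evolution. Two questions remain open. One is whether the logarithmic factors in Theorem 6 can be removed. The other is the optimal running time for convex losses when $\lambda/n$ is much larger than $\varepsilon^2$. In that regime the surface area term can affect the energy at the accuracy sought, and Theorem 6 does not apply.
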